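\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\er}{\operatorname{er}}
\newcommand{\eer}{\widehat{\er}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Generalization Bound for\\ Curriculum Learning of Multiple Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that passes its solution from each task to the next can benefit from choosing the order of the tasks after seeing the data. Pentina, Sharmanska and Lampert justified this choice by a generalization bound that holds for all orders at once. However, while their bound concerns only weight vectors, its proof goes through randomized predictors and a joint change of measure for all tasks.

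In this work we prove the same bound, with the same constants, one task at a time. The estimate for one task comes from Hoeffding's lemma, a substitution in a Gaussian integral and Jensen's inequality. Multiplying these estimates and applying Markov's inequality gives the theorem. The proof is self-contained and needs no divergences or majority votes. It also shows that the bound holds, at no extra cost, when the tasks are arranged in a data-dependent tree.
\end{abstract}

\section{Introduction}

Multi-task learning~\cite{caruana} aims to reduce the amount of data needed for several prediction problems by sharing information among them. A simple form of sharing is to solve the problems in turn and to give each solution to the next problem as a starting point. The outcome then depends on the order, and one would like to select that order from the training data.

In this work we consider the guarantee that Pentina, Sharmanska and Lampert gave for this procedure in~\cite[Theorem~1]{psl}. It bounds the average error of $n$ linear predictors by their training margins and the squared distances between consecutive weight vectors, simultaneously for all $n!$ orders.

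The original proof first develops a PAC-Bayesian bound for a sequence of randomized predictors. It applies the Donsker--Varadhan formula to a product of $n$ posteriors and a product of $n$ priors. Because the priors depend on the data, it then has to interleave $n$ expectations over hypotheses with $n$ expectations over samples. Finally, it returns to weight vectors by splitting the Kullback--Leibler (KL) divergence of the products, evaluating it for Gaussians, comparing each randomized predictor with its majority vote, and identifying that vote with a linear predictor.

We show that these steps can be replaced by a short computation about a single task. For any starting vector fixed in advance, the amount by which a task exceeds its share of the bound has exponential moment at most one. The proof of this fact uses one auxiliary Gaussian vector, which is integrated out before a second task is considered. Consequently, the part of the argument that deals with the sequence involves only the training sets.

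\section{Related Work}

While we do not invoke any PAC-Bayesian theorem, our ideas come from that theory~\cite{mcallester99}. Combining Hoeffding's lemma with a change of measure is the standard proof of Catoni's bound; see~\cite{catoni} and~\cite[Theorem~2.1]{alquier}. Our inequality~\eqref{shift} is the case of that change of measure in which both distributions are Gaussian. We derive it directly from the translation rule for the Gaussian density, the elementary case of the Cameron--Martin formula~\cite{cameron}. The Gaussian perturbation of a linear classifier and the resulting loss $\bar\Phi$ go back to Langford and Shawe-Taylor~\cite{langford}, and the factor of two is standard in that line of work~\cite{mcallester03,germain}. Catoni and Giulini used such perturbations purely as a proof device in~\cite{giulini}.

Keeping a bound in exponential form and postponing Markov's inequality is also an established technique, found in the work of Zhang~\cite{zhang} and Catoni~\cite{catoni}. Gr\"unwald \emph{et al.} developed it into a calculus in~\cite{esi}, and Chugg \emph{et al.} gave a general martingale treatment in~\cite{chugg}. Bounds with a sequence of data-dependent priors were obtained by Haddouche and Guedj for online learning~\cite{haddouche} and by Friedman and Meir for continual learning~\cite{friedman}.

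The closest work remains~\cite{psl}, from which we keep the use of Hoeffding's lemma, the elimination of the samples from last to first, and the counting of orders. We know of no later proof of its theorem. The shortest one we can assemble from the literature above applies an exponential PAC-Bayesian inequality to each task conditionally on the earlier ones. That avoids the product measures, but it still rests on the variational inequality for general distributions, followed by the evaluation of a Gaussian KL divergence and the passage from randomized to deterministic predictors. Our proof has the same outline. In contrast to it, we obtain the distance term by expanding a square, so there is no general inequality to prove and nothing to specialize afterwards.

\section{Method}

We use the setting of~\cite{psl}. There are $n$ tasks. Task $k$ has an unknown distribution $D_k$ on $\mathbb{R}^d\times\{-1,+1\}$ and a training set $S_k=\{(x^k_j,y^k_j)\}_{j=1}^{m_k}$ drawn i.i.d.\ from $D_k$, independently of the other training sets. For a weight vector $w\in\mathbb{R}^d$, its expected error and its empirical margin loss on task $k$ are
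\begin{equation}
\er_k(w)=\underset{(x,y)\sim D_k}{\E}\llbracket y\neq\sign\langle w,x\rangle\rrbracket,
\qquad
L_k(w)=\frac{1}{m_k}\sum_{j=1}^{m_k}\bar\Phi\left(\frac{y^k_j\langle w,x^k_j\rangle}{\|x^k_j\|}\right).
\end{equation}
Here $\bar\Phi(z)=\frac12\big(1-\operatorname{erf}(z/\sqrt2)\big)$ is the probability that a standard normal variable exceeds $z$. We write $\bar m=n/\sum_{k}m_k^{-1}$ for the harmonic mean of the sample sizes.

\subsection{Learning in a fixed order}

Let $\A$ be a deterministic algorithm, chosen before the data are drawn, that maps a starting vector and a training set to a weight vector.\footnote{As is implicit in~\cite{psl}, $\A$ is measurable and the inputs are nonzero, so that $L_k$ is defined. The value assigned to $\sign 0$ plays no role.} An order is a permutation $\pi$ of $\{1,\dots,n\}$. With $\pi(0)=0$ and $w_0=\mathbf 0$, it determines the predictors
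\begin{equation}
w_{\pi(i)}=\A\big(w_{\pi(i-1)},S_{\pi(i)}\big),\qquad i=1,\dots,n.
\label{recursion}
\end{equation}
Their dependence on $\pi$ is suppressed in the notation. We need only one property of~\eqref{recursion}: for a fixed order, the starting vector of a task is determined by the training sets of the earlier tasks.

\subsection{Learning a data-dependent order}

To let the learner select $\pi$ from the data, the guarantee must cover all orders at once. This is the content of the main theorem of~\cite{psl}, which we prove in Appendix~\ref{app:proof}.

\begin{theorem}[Pentina, Sharmanska and Lampert]
\label{main}
Fix a deterministic algorithm $\A$ and $\delta>0$. With probability at least $1-\delta$ over $S_1,\dots,S_n$, for every order $\pi$ the predictors~\eqref{recursion} satisfy
\begin{equation}
\frac{1}{2n}\sum_{i=1}^n\er_i(w_i)\le
\frac1n\sum_{i=1}^n\left[L_{\pi(i)}(w_{\pi(i)})+\frac{\|w_{\pi(i)}-w_{\pi(i-1)}\|^2}{2\sqrt{\bar m}}\right]
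+\frac{1}{8\sqrt{\bar m}}-\frac{\log\delta}{n\sqrt{\bar m}}+\frac{\log n}{\sqrt{\bar m}}.
\label{bound}
\end{equation}
\end{theorem}

Each term of~\eqref{bound} has a single origin in the proof. The loss $L_k(w)$ is the average training error of $w+g$, where $g$ is a standard Gaussian vector. The factor $\frac12$ on the left appears because a mistake of $w$ survives this noise at least half of the time. The squared distance is the cost of moving the centre of the noise from the learned vector back to the starting vector, which does not depend on the current sample. There Hoeffding's lemma applies and contributes $1/(8\sqrt{\bar m})$. The last two terms come from Markov's inequality and from the number of orders.

\subsection{Learning with subsequences and trees}

When the tasks form unrelated groups, a single sequence is too restrictive. For this reason Pentina \emph{et al.} also allow several subsequences, for which their bound has $\log 2n$ in place of $\log n$, and they propose trees of tasks as future work. Transfer along trees has recently been studied under budget constraints by Campagne \emph{et al.}~\cite{campagne}.

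Our proof covers both cases. In a tree, each task starts from $\mathbf 0$ or from the solution of one of the other $n-1$ tasks. There are thus at most $n^n$ trees, which is the number that~\eqref{bound} already pays for. The precise statement is in Appendix~\ref{app:trees}.

\section{Conclusion}

We gave a direct proof of the curriculum learning bound of~\cite{psl}, without additional assumptions or loss in the constants. It consists of one lemma about a single task and one application of Markov's inequality, and it extends to trees of tasks. The simplification lies in removing intermediate constructions; the underlying principle is still the PAC-Bayesian one.

A limitation of our computation is that it is specific to the Euclidean distance between weight vectors. It does not replace the auxiliary theorems in the appendices of~\cite{psl}, which concern arbitrary distributions over hypotheses.

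\appendix
\section{Proof of Theorem~\ref{main}}
\label{app:proof}

Besides the inequalities of Jensen and Markov, we use Hoeffding's lemma~\cite{hoeffding} for a variable $B\in\{0,1\}$ with mean $p$:
\begin{equation}
\E\, e^{t(p-B)}\le e^{t^2/8}\qquad\text{for all }t\in\mathbb{R}.
\label{hoeffding}
\end{equation}
(The logarithm of the left side is $h(t)=tp+\log(1-p+pe^{-t})$. It satisfies $h(0)=h'(0)=0$ and $h''=q(1-q)\le\frac14$, where $q=pe^{-t}/(1-p+pe^{-t})$.)

Put $\lambda=\sqrt{\bar m}$. For a starting vector $v$ and a weight vector $w$, define the excess of task $k$ as
\begin{equation}
\Delta_k(v,w)=\lambda\Big(\frac12\er_k(w)-L_k(w)\Big)-\frac{\|w-v\|^2}{2}-\frac{\lambda^2}{8m_k}.
\end{equation}

\begin{lemma}
\label{onetask}
For every task $k$ and every fixed $v\in\mathbb{R}^d$, we have $\E_{S_k}\exp\Delta_k\big(v,\A(v,S_k)\big)\le1$.
\end{lemma}

\begin{proof}
We drop the index $k$. Let $\eer(u)$ be the fraction of the points of $S$ that $u\in\mathbb{R}^d$ misclassifies, and set
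\[
F(u)=\lambda\big(\er(u)-\eer(u)\big)-\frac{\lambda^2}{8m}.
\]
Applying~\eqref{hoeffding} with $t=\lambda/m$ to each of the $m$ independent points gives $\E_S\,e^{F(u)}\le1$ for every fixed $u$.

Now fix $S$, put $w=\A(v,S)$, and let $g$ be a standard Gaussian vector in $\mathbb{R}^d$. Since $y\langle g,x\rangle/\|x\|$ is standard normal, $w+g$ misclassifies a point $(x,y)$ with probability $\bar\Phi(y\langle w,x\rangle/\|x\|)$. This probability is at least $\frac12$ if $w$ itself misclassifies the point. Hence
\begin{equation}
\E_g\,\eer(w+g)=L(w),\qquad \E_g\er(w+g)\ge\frac12\er(w).
\label{noise}
\end{equation}
Let $a=w-v$. The substitution $g\mapsto g+a$ turns $v+g$ into $w+g$ and multiplies the density $(2\pi)^{-d/2}e^{-\|g\|^2/2}$ by $e^{-\langle g,a\rangle-\|a\|^2/2}$. Therefore
\begin{equation}
\E_g\,e^{F(v+g)}
=\E_g\,e^{F(w+g)-\langle g,a\rangle-\|a\|^2/2}
\;\ge\; e^{\E_gF(w+g)-\|a\|^2/2}
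\;\ge\; e^{\Delta(v,w)}.
\label{shift}
\end{equation}
The first inequality is Jensen's, together with $\E_g\langle g,a\rangle=0$, and the second follows from~\eqref{noise}. Finally, we average over $S$. The vector $v+g$ does not depend on $S$ and the integrand is positive, so $\E_S\,e^{\Delta(v,w)}\le\E_g\E_S\,e^{F(v+g)}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For a fixed order $\pi$, consider
\[
Z_\pi=\prod_{i=1}^n\exp\Delta_{\pi(i)}\big(w_{\pi(i-1)},w_{\pi(i)}\big).
\]
The sets $S_{\pi(1)},\dots,S_{\pi(i-1)}$ determine the first $i-1$ factors and the vector $w_{\pi(i-1)}$, and they are independent of $S_{\pi(i)}$. Given these sets, the $i$-th factor has mean at most $1$ by Lemma~\ref{onetask}. Removing the factors from last to first shows that $\E Z_\pi\le1$.

Consequently $\E\sum_\pi Z_\pi\le n!\le n^n$. By Markov's inequality, $\sum_\pi Z_\pi\le n^n/\delta$ with probability at least $1-\delta$. On this event every order satisfies
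\[
\sum_{i=1}^n\Delta_{\pi(i)}\big(w_{\pi(i-1)},w_{\pi(i)}\big)\le n\log n-\log\delta.
\]
Since $\sum_k\lambda^2/(8m_k)=n/8$, dividing by $n\lambda=n\sqrt{\bar m}$ gives~\eqref{bound}.
\end{proof}

\section{Additional information for trees}
\label{app:trees}

A \emph{transfer tree} is a map $\tau:\{1,\dots,n\}\to\{0,\dots,n\}$ whose iteration leads from every task to $0$. We call $\tau(k)$ the parent of $k$. The tree defines predictors by $w_0=\mathbf 0$ and $w_k=\A(w_{\tau(k)},S_k)$.

\begin{theorem}
\label{trees}
Fix a deterministic algorithm $\A$ and $\delta>0$. With probability at least $1-\delta$ over $S_1,\dots,S_n$, the predictors of every transfer tree $\tau$ satisfy
\[
\frac{1}{2n}\sum_{k=1}^n\er_k(w_k)\le
\frac1n\sum_{k=1}^n\left[L_k(w_k)+\frac{\|w_k-w_{\tau(k)}\|^2}{2\sqrt{\bar m}}\right]
+\frac{1}{8\sqrt{\bar m}}-\frac{\log\delta}{n\sqrt{\bar m}}+\frac{\log n}{\sqrt{\bar m}}.
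\]
\end{theorem}

\begin{proof}
Let $Z_\tau=\prod_k\exp\Delta_k(w_{\tau(k)},w_k)$, and list the tasks so that parents precede their children. The training sets of the tasks listed before $k$ determine their factors and the vector $w_{\tau(k)}$, so Lemma~\ref{onetask} gives $\E Z_\tau\le1$ as before. Because $\tau(k)\ne k$, there are at most $n^n$ trees, and $\E\sum_\tau Z_\tau\le n^n$. Thus, with probability at least $1-\delta$, every tree has $\log Z_\tau\le n\log n-\log\delta$. Dividing by $n\lambda$ finishes the proof.
\end{proof}

A family of subsequences is a tree in which only the root may have more than one child. Theorem~\ref{trees} therefore contains~\cite[Theorem~6]{psl}, with $\log 2n$ reduced to $\log n$.\footnote{At the start of a subsequence we read the distance term of that theorem as the distance to $\mathbf 0$, in agreement with~\cite[Theorem~5]{psl}, from which it is derived.}

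\end{document}
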